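# The Sum Capacity of a Class of Gaussian Interference Channels with Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the block Markov scheme of Cao and Chen for interference channels with conferencing transmitters can be improved. We treat the real Gaussian channel with independent noises, cross gains of opposite sign, and a conferencing gain $K$ larger than all other gains. For cross gains $a$ and $-a$ and equal powers $P$, with $K$ and $P$ above explicit thresholds, the scheme achieves the sum capacity. This capacity is $\log x$, where $x>0$ solves $x(1+a^2(x-1)/K^2)=1+(1+a^2)P$. For $a=0.74$ and $K=4$, the result covers all $P\ge0.13$. Under a total power constraint, we obtain the capacity region of the same channel outside two strips of width $O(K^{-2})$ along the axes. For cross gains of unequal magnitude, the scheme minimizes a particular weighted sum of the powers under an explicit balance condition. Some such condition is necessary: when the magnitudes are sufficiently unequal, forwarding noise beats all codes whose inputs are determined by the messages.

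*Index terms:* interference channels, conferencing, sum capacity, entropy power inequality, transportation inequality.

## I. Introduction

In an interference channel with conferencing (ICC), each transmitter overhears the other through a noisy link. Cao and Chen [1] gave an achievable region for this channel by combining rate splitting [2], block Markov relaying [3] and dirty paper coding. With ideal conferencing, it yields the capacity region of the Gaussian vector broadcast channel (GVBC) [4]. Related schemes are due to Høst-Madsen [5], Tuninetti [6], and Yang and Tuninetti [7].

At a finite conferencing gain, the known characterizations are approximate. Prabhakaran and Viswanath [8] found the Gaussian sum capacity to within a constant number of bits. Yang and Tuninetti [9] obtained a two-bit gap for symmetric channels with strong cooperation. Further outer bounds appear in [10], [11]. One obstacle to exact results is that, with independent noises, the embedded relay channels are not physically degraded. The cut-set bound is then loose for all nonzero gains [12]. To our knowledge, no exact sum capacity has been published for a fully connected Gaussian ICC with independent noises in which conferencing helps.

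In this work, we give such a result. For cross gains of opposite sign, and under explicit conditions on the gains and rates, we prove a lower bound on transmit power that the scheme of [1] meets exactly. The bound applies to all codes, including those in which the transmitters decode nothing. We also construct codes that violate the bound when the cross gains are very unequal.

The converse draws on several earlier ideas. Bounding the entropy of interference by the entropy power inequality goes back to work such as [13], [14]. Conditioning on the past of a relay and the future of a receiver follows El Gamal, Gohari and Nair [12]. Talagrand's inequality [15] was applied to interference channels in [16] and to relay channels in [17], and our Lemma 2 is a form of the shifted chain rule of [18]. The new step uses the two conferencing links together: anything gained by forwarding the noise of one link is bounded by the excess entropy this creates on the other.

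Section II gives the model and the tools. Section III contains the theorems and their proofs, and Section IV evaluates them.

## II. Preliminaries and Existing Results

### A. Definitions

The Gaussian ICC of [1] is

$$
\begin{aligned}
Y_1&=X_1+a_{21}X_2+Z_1, & \tilde Y_1&=KX_1+\tilde Z_1,\\
Y_2&=a_{12}X_1+X_2+Z_2, & \tilde Y_2&=KX_2+\tilde Z_2 .
\end{aligned}
$$

We take the four noises to be independent, standard normal and memoryless. Correlation between $Z_1$ and $Z_2$ alone would not affect either receiver's error probability. Throughout, we assume

$$
a_{12}a_{21}<0,\qquad K>\max\{1,|a_{12}|,|a_{21}|\}. \tag{1}
$$

Logarithms are natural unless bits are specified.

The messages $W_1,W_2$ are independent and uniform, and $W=(W_1,W_2)$. In a code of length $n$, the input $X_{1i}$ is a function of $(W_1,\tilde Y_2^{i-1})$, and $X_{2i}$ is a function of $(W_2,\tilde Y_1^{i-1})$. Receiver $k$ estimates $W_k$ from $Y_k^n$. The transmitted and received powers are

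$$
P_k=\frac1n\sum_i EX_{ki}^2,\qquad V_k=\frac1n\sum_i EY_{ki}^2 .
$$

A pair $(R_1,R_2)$ is *achievable* under a power constraint if some sequence of codes obeying the constraint has rates tending to $(R_1,R_2)$ and vanishing error probabilities.

A sequence of codes is *message-determined* if, with probability tending to one, $(X_1^n,X_2^n)$ equals a fixed function of $W$. The decode-and-forward schemes of [1], [6], [7] have this property once their codebooks are fixed.

Put

$$
\lambda_1=|a_{12}|,\quad \lambda_2=|a_{21}|,\quad \Delta=1+\lambda_1\lambda_2,\quad \varepsilon_k=\lambda_k^2/K^2,\quad x_k=e^{2R_k}.
$$

By (1), $\lambda_1a_{21}+\lambda_2a_{12}=0$. The input correlation therefore cancels from $\lambda_1V_1+\lambda_2V_2$, and every code satisfies

$$
\lambda_1(V_1-1)+\lambda_2(V_2-1)=\Delta(\lambda_1P_1+\lambda_2P_2). \tag{2}
$$

We call $\lambda_1P_1+\lambda_2P_2$ the *weighted power*. Let $\Pi^*(R_1,R_2)$ be the infimum of the weighted power budgets under which $(R_1,R_2)$ is achievable.

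### B. Existing Results

*1)* The conditional entropy power inequality [19, Ch. 2] has the following consequence.

*Proposition 1:* Let $EX^2<\infty$, let $Z\sim N(0,1)$ be independent of $(X,T)$, and put $J(s)=I(X;\sqrt sX+Z\mid T)$. For $0<s\le s'$,

$$
e^{2J(s)}-1\ge \frac{s}{s'}\left(e^{2J(s')}-1\right),\qquad J(s')\le\frac{s'}{s}J(s).
$$

For the first inequality, represent the weaker observation as a scaled copy of the stronger one plus independent Gaussian noise. The second follows from the first, since $1+c(y-1)\le y^c$ for $c,y\ge1$. Both also hold for time averages of such functions, because a uniform time index can be included in $T$.

*2)* We use Talagrand's transportation inequality [15] on the line.

*Proposition 2:* The monotone coupling of $\tilde Z\sim\mu$ with $Z^*\sim N(0,1)$ satisfies $E(\tilde Z-Z^*)^2\le2D(\mu\,\|\,N(0,1))$.

*3)* We also use the Csiszár sum identity [19, Ch. 2].

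*Proposition 3:* For any $T,Y^n,\tilde Y^n$,

$$
\sum_i I(Y_i;\tilde Y^{i-1}\mid T,Y_{i+1}^n)=\sum_i I(\tilde Y_i;Y_{i+1}^n\mid T,\tilde Y^{i-1}).
$$

## III. Main Results

We begin with the idea of the argument. To be decoded by its partner, transmitter 1 sends a fresh signal of power $(x_1-1)/K^2$. The partner cannot cancel this signal, so it disturbs receiver 2. Signals known to both transmitters can be zero-forced. This suggests the received powers

$$
\Phi_1=x_1\big(1+\varepsilon_2(x_2-1)\big),\qquad \Phi_2=x_2\big(1+\varepsilon_1(x_1-1)\big),
$$

and, by (2), the weighted power

$$
\Pi(R_1,R_2)=\frac{\lambda_1(\Phi_1-1)+\lambda_2(\Phi_2-1)}{\Delta}.
$$

A general code has two evident ways to do better. Transmitter 2 may describe its observation to receiver 1 without decoding it. It may also use the observation to color the interference at receiver 2, lowering its entropy. In both cases $X_2$ depends on the noise $\tilde Z_1$, and this dependence harms receiver 1. We bound the benefit and the harm linearly in one quantity and compare the slopes. The comparison involves

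$$
\theta_1=\frac{1+\varepsilon_2}{K^2-1}+\left(1+\frac1{K^2}\right)\left(\frac1{x_1}+\frac{\varepsilon_1}{1-\varepsilon_1}\right),
$$

and $\theta_2$, defined by exchanging the indices.

***Theorem 1:*** Assume (1), and let $R_1,R_2\ge0$.

(a) The scheme of [1] achieves $(R_1,R_2)$ with weighted power $\Pi$. No message-determined sequence of codes achieves it with less.

(b) If

$$
\lambda_1\theta_1\le\lambda_2\quad\text{and}\quad\lambda_2\theta_2\le\lambda_1, \tag{3}
$$

then $\Pi^*=\Pi$.

(c) Whether or not (3) holds, $\Pi^*$ is at least the value of $\Pi$ obtained by replacing each $\varepsilon_k$ with $\lambda_k^2/(K^2+1+\lambda_k^2)$.

***Theorem 2:*** Assume (1), let $a_{21}=-a_{12}=a$, and put $\varepsilon=a^2/K^2$. Suppose that

$$
\varphi:=\frac{K^4-2K^2-a^2}{K^4-1}-\frac{a^2}{K^2-a^2}>0 .
$$

(a) Let $x^*$ be the positive root of $x(1+\varepsilon(x-1))=1+(1+a^2)P$. If $x^*\ge1/\varphi$, the sum capacity under the constraints $P_1,P_2\le P$ is

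$$
C_{\rm sum}=\log x^*=\log\frac{\sqrt{(1-\varepsilon)^2+4\varepsilon\big(1+(1+a^2)P\big)}-(1-\varepsilon)}{2\varepsilon}.
$$

(b) Under the constraint $P_1+P_2\le P_{\rm tot}$, a pair with $R_1,R_2\ge\frac12\log(1/\varphi)$ is achievable if and only if

$$
(1-\varepsilon)\left(e^{2R_1}+e^{2R_2}\right)+2\varepsilon e^{2(R_1+R_2)}\le2+(1+a^2)P_{\rm tot}.
$$

***Theorem 3:*** Assume (1). If $R_1,R_2>0$ and

$$
\lambda_1/\lambda_2>x_1\big(K^2+\lambda_1^2(x_1-1)\big), \tag{4}
$$

then $\Pi^*<\Pi$.

The proofs use one coding lemma and one comparison lemma.

***Lemma 1:*** Group the channel uses into $m$-tuples. Let $S_1,S_2,G_1,G_2$ be independent centered Gaussian vectors in $\mathbb R^m$, let $F$ be a strictly lower triangular $m\times m$ matrix, and set

$$
\begin{aligned}
X_1&=S_1-a_{21}S_2+G_1,\\
X_2&=S_2-a_{12}S_1+G_2+F(G_1+\tilde Z_1/K).
\end{aligned} \tag{5}
$$

Then $(R_1,R_2)$ is achievable with powers $E\|X_k\|^2/m$ if, for $k=1,2$,

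$$
mR_k\le\min\{I(S_kG_k;Y_k),\ I(G_k;\tilde Y_k\mid S_1S_2G_{3-k})\}. \tag{6}
$$

For $F=0$, the codes are message-determined.

*Proof:* For $m=1$ this is the scheme of [1] with only cooperative messages and no dirty paper binning. The same construction works for any $m$.

*Codebook Generation:* Use blocks of $N$ tuples. Independently for each block and user, draw $e^{NmR_k}$ i.i.d. codewords with the law of $G_k$ and $e^{NC_k}$ with the law of $S_k$. Partition the messages of that block at random into $e^{NC_k}$ cells.

*Encoding:* In each block, $G_k$ carries the new message of user $k$, and $S_k$ carries the cell of its previous message. Both transmitters know $S_1$ and $S_2$. Transmitter 2 thus observes $G_1+\tilde Z_1/K=\tilde Y_1/K-S_1+a_{21}S_2$. Since $F$ is strictly lower triangular, (5) respects causality.

*Decoding:* Until the first error, each decoder faces a memoryless channel, and the packing lemma [19, Ch. 3] applies. The partner decodes the new message if $mR_k<I(G_k;\tilde Y_k\mid S_1S_2G_{3-k})$. Receiver $k$ decodes the cell if $C_k<I(S_k;Y_k)$. It then identifies the message within that cell from the preceding block if $mR_k-C_k<I(G_k;Y_k\mid S_k)$.

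Eliminating $C_k$ gives (6) with strict inequalities. The last block carries no new message, which is negligible over many blocks. To enforce the power constraints, shrink the covariances slightly and let a transmitter fall silent before it would exceed its energy budget. This event has vanishing probability by the law of large numbers. Continuity now gives (6). Q.E.D.

The next lemma compares a weak observation with a strong one whose noise may depend on the conditioning variables.

***Lemma 2:*** Let $(U,T,X,\tilde Z)$ have any joint law with $EX^2<\infty$ and $\tilde Z\sim N(0,1)$. Let $Z\sim N(0,1)$ be independent of this quadruple. For $|b|<K$,

$$
I(U;bX+Z\mid T)\le I(U;KX+\tilde Z\mid T)+\frac{b^2}{K^2-b^2}\,I(\tilde Z;U,T,X).
$$

*Proof:* Let $D=I(\tilde Z;U,T,X)$, which we may assume finite. Apply Proposition 2 to each conditional law of $\tilde Z$ given $(U,T,X)$. This gives a standard normal $Z^*$, independent of $(U,T,X)$, with $E(Z^*-\tilde Z)^2\le2D$.

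Put $\rho=b/K$, and let $Z'\sim N(0,1-\rho^2)$ be independent of everything else. Define

$$
\tilde Y=KX+\tilde Z,\qquad Y=bX+\rho Z^*+Z'.
$$

Then $(U,T,Y)$ has the law of $(U,T,bX+Z)$, and $Y-\rho\tilde Y=\rho(Z^*-\tilde Z)+Z'$. Hence

$$
\begin{aligned}
I(U;Y\mid T)-I(U;\tilde Y\mid T)&\le I(U;Y\mid\tilde Y,T)\\
&\le h(Y-\rho\tilde Y)-h(Z')\\
&\le\frac12\log\left(1+\frac{2\rho^2D}{1-\rho^2}\right)\le\frac{\rho^2D}{1-\rho^2}.
\end{aligned}
$$

Q.E.D.

***Proof of Theorem 1:***

*Achievability:* Use Lemma 1 with $m=1$, $F=0$, $\operatorname{Var}G_k=(x_k-1)/K^2$ and $\operatorname{Var}S_k=p_k$, where

$$
p_k=\frac{(x_k-1)\big(1+\varepsilon_{3-k}(x_{3-k}-1)-K^{-2}\big)}{\Delta^2}\ge0 .
$$

Then $Y_1=\Delta S_1+G_1+a_{21}G_2+Z_1$ has variance $\Phi_1$, and its variance given $(S_1,G_1)$ is $\Phi_1/x_1$. The same holds for user 2. Both terms in (6) therefore equal $R_k$. The powers are

$$
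P_1=p_1+\lambda_2^2p_2+\frac{x_1-1}{K^2},\qquad P_2=p_2+\lambda_1^2p_1+\frac{x_2-1}{K^2}. \tag{7}
$$

By (2), their weighted sum is $\Pi$.

*Notation for the converse:* Consider a sequence of codes achieving $(R_1,R_2)$ with bounded weighted power. Let $h_0=\frac12\log2\pi e$, and define

$$
\begin{aligned}
r_1&=\tfrac1nI(W_1;Y_1^n), & L_2&=\tfrac1nh(Y_2^n\mid W_2)-h_0,\\
A_1&=\tfrac1nh(\tilde Y_1^n\mid W_2)-h_0, & B_1&=\tfrac1nh(\tilde Y_1^n\mid W)-h_0 .
\end{aligned}
$$

Define $r_2,L_1,A_2,B_2$ by exchanging the indices. All these quantities are nonnegative and bounded uniformly in $n$. The quantity $B_k$ is the excess entropy caused by noise forwarded in $X_k$.

Fano's inequality gives $r_k\ge R_k-o(1)$. The Gaussian maximum entropy bound gives

$$
V_k\ge e^{2r_k+2L_k}. \tag{8}
$$

Finally, for $k=1,2$, let

$$
N_k=\frac1n\sum_iI\big(\tilde Z_{1i};\,W,\tilde Y_1^{i-1},\tilde Y_2^{i-1},Y_{k,i+1}^n\big).
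$$

This measures what the future outputs of receiver $k$ reveal about the noise on the link from transmitter 1 to transmitter 2.

*Step 1: Forwarded noise is visible on the reverse link.* We claim that

$$
N_1\le(1+\varepsilon_2)B_2,\qquad N_2\le(1+K^{-2})B_2. \tag{9}
$$

Fix $k$, let $d$ be the coefficient of $X_2$ in $Y_k$, and write $O_j=(\tilde Y_{2j},Y_{kj})$. The tuple $(W,\tilde Y_1^{i-1},O^i)$ is independent of $\tilde Z_{1i}$ and determines $X_{1i}$. Therefore

$$
\begin{aligned}
nN_k&\le\sum_iI(\tilde Y_{1i};O_{i+1}^n\mid W,\tilde Y_1^{i-1},O^i)\\
&=\sum_{i<j}I(\tilde Y_{1i};O_j\mid W,\tilde Y_1^{i-1},O^{j-1})\\
&=\sum_jI(\tilde Y_1^{j-1};O_j\mid W,O^{j-1})\\
&\le\sum_j\big[h(O_j\mid W,\tilde Y_2^{j-1})-2h_0\big].
\end{aligned}
$$

The last line holds because $(W,\tilde Y_1^{j-1},O^{j-1})$ determines both inputs at time $j$, and because removing conditioning cannot decrease entropy.

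Given $(W,\tilde Y_2^{j-1})$, the input $X_{1j}$ is known. So $O_j$ consists of two independent noisy observations of $X_{2j}$, with gains $K$ and $d$. Put

$$
J(s)=\frac1n\sum_jI(X_{2j};\sqrt sX_{2j}+Z\mid W,\tilde Y_2^{j-1}).
$$

We have shown that $N_k\le J(K^2+d^2)$, while the chain rule gives $B_2=J(K^2)$. Proposition 1 proves (9).

*Step 2: The benefit of not decoding.* We claim that

$$
A_1\ge r_1+B_1-\frac{N_1}{K^2-1}. \tag{10}
$$

Let $T_i=(W_2,\tilde Y_1^{i-1},Y_{1,i+1}^n)$. Replacing $Y_{1i}$ by $\tilde Y_{1i}$ one coordinate at a time gives

$$
I(W_1;Y_1^n\mid W_2)-I(W_1;\tilde Y_1^n\mid W_2)=\sum_i\big[I(W_1;Y_{1i}\mid T_i)-I(W_1;\tilde Y_{1i}\mid T_i)\big].
$$

The input $X_{2i}$ is a function of $T_i$. The encoders never observe $Z_1$, so $Z_{1i}$ is independent of $(W_1,T_i,X_{1i},\tilde Z_{1i})$. Apply Lemma 2 with $U=W_1$, $X=X_{1i}$ and $b=1$. Since $X_{1i}$ is a function of $(W_1,\tilde Y_2^{i-1})$, the sum is at most $nN_1/(K^2-1)$.

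On the left, the first term is at least $nr_1$, and the second equals $n(A_1-B_1)$. This proves (10).

*Step 3: The benefit of coloring the interference.* We claim that

$$
L_2\ge\frac12\log\big(1-\varepsilon_1+\varepsilon_1e^{2A_1}\big)-\frac{\varepsilon_1}{1-\varepsilon_1}N_2. \tag{11}
$$

Now let $T_i=(W_2,\tilde Y_1^{i-1})$ and $U_i=Y_{2,i+1}^n$. The chain rule and Proposition 3 give

$$
\begin{aligned}
h(Y_2^n\mid W_2)&=\sum_i\big[h(Y_{2i}\mid T_i,U_i)+I(Y_{2i};\tilde Y_1^{i-1}\mid W_2,U_i)\big]\\
&=\sum_ih(Y_{2i}\mid T_i)-\sum_i\big[I(U_i;Y_{2i}\mid T_i)-I(U_i;\tilde Y_{1i}\mid T_i)\big].
\end{aligned}
$$

Again $T_i$ determines $X_{2i}$, and $Z_{2i}$ is independent of $(U_i,T_i,X_{1i},\tilde Z_{1i})$. By Lemma 2 with $b=a_{12}$, the last sum is at most $n\varepsilon_1N_2/(1-\varepsilon_1)$.

For the remaining sum, take $J(s)=\frac1n\sum_iI(X_{1i};\sqrt sX_{1i}+Z\mid T_i)$. Both $Z_{2i}$ and $\tilde Z_{1i}$ are independent of $(T_i,X_{1i})$, so

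$$
J(\lambda_1^2)=\frac1n\sum_ih(Y_{2i}\mid T_i)-h_0,\qquad J(K^2)=A_1 .
$$

Proposition 1 proves (11).

*Step 4: Comparing benefit and harm.* Put $u=\varepsilon_1N_2/(1-\varepsilon_1)$ and $v=B_1-N_1/(K^2-1)$. Combining (8), (10) and (11), and then using $e^t\ge1+t$, we obtain

$$
\begin{aligned}
V_2+o(1)&\ge x_2\big[(1-\varepsilon_1)e^{-2u}+\varepsilon_1x_1e^{2v-2u}\big]\\
&\ge\Phi_2+2\varepsilon_1x_1x_2\left[v-\left(\frac1{x_1}+\frac{\varepsilon_1}{1-\varepsilon_1}\right)N_2\right]\\
&\ge\Phi_2+2\varepsilon_1x_1x_2\,(B_1-\theta_1B_2).
\end{aligned}
$$

The last line uses (9). Exchanging the users gives

$$
V_1+o(1)\ge\Phi_1+2\varepsilon_2x_1x_2\,(B_2-\theta_2B_1).
$$

Substituting both bounds in (2) yields

$$
\lambda_1P_1+\lambda_2P_2+o(1)\ge\Pi+\frac{2\lambda_1\lambda_2x_1x_2}{\Delta K^2}\Big[(\lambda_1-\lambda_2\theta_2)B_1+(\lambda_2-\lambda_1\theta_1)B_2\Big]. \tag{12}
$$

Under (3) the bracket is nonnegative, which proves (b).

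*Message-determined codes:* Let $p\to0$ be the probability that the inputs differ from their prescribed function of $W$. Conditioning on the indicator of this event lowers $h(\tilde Y_k^n\mid W)$ by at most $\log2$. Off the event, $\tilde Y_k^n$ is a known vector plus noise of conditional energy at most $n/(1-p)$. On the event, its conditional energy is at most $n(1+K^2P_k)/p$. Thus

$$
B_k\le\frac{\log2}{n}+\frac{1-p}{2}\log\frac1{1-p}+\frac p2\log\frac{1+K^2P_k}{p}\longrightarrow0 .
$$

Together with (12), this completes (a).

*The unconditional bound:* Let $T_i=(W_2,\tilde Y_1^{i-1},Y_1^{i-1},Y_2^{i-1})$ and $J(s)=\frac1n\sum_iI(X_{1i};\sqrt sX_{1i}+Z\mid T_i)$. Given $T_i$, the outputs $\tilde Y_{1i},Y_{1i},Y_{2i}$ are independent noisy observations of $X_{1i}$ with gains $K,1,a_{12}$. Hence

$$
r_1\le\tfrac1nI(W_1;\tilde Y_1^n,Y_1^n,Y_2^n\mid W_2)\le J(K^2+1+\lambda_1^2),\qquad L_2\ge J(\lambda_1^2).
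$$

Proposition 1 and (8) give

$$
V_2+o(1)\ge x_2\left(1+\frac{\lambda_1^2(x_1-1)}{K^2+1+\lambda_1^2}\right).
$$

This bound, its counterpart for $V_1$, and (2) prove (c). Q.E.D.

***Proof of Theorem 2:*** Here $\lambda_1=\lambda_2=|a|$, so the weighted power is $|a|(P_1+P_2)$. Condition (3) reads $\theta_1,\theta_2\le1$, which rearranges to $x_1,x_2\ge1/\varphi$. Part (b) now follows from Theorem 1(a) and (b).

For part (a), take $x_1=x_2=x^*$. The two powers in (7) are equal, and by (2) both equal $P$. So the sum rate $\log x^*$ is achievable.

Conversely, the substitution $(X_1,X_2)\mapsto(X_2,-X_1)$ exchanges the two receivers' signals up to sign, and likewise the two conferencing signals. The capacity region is therefore symmetric. By time sharing, any achievable sum rate $2R$ is also achieved at $(R,R)$. If $e^{2R}>x^*\ge1/\varphi$, this pair violates part (b) with $P_{\rm tot}=2P$. Q.E.D.

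***Proof of Theorem 3:*** We use Lemma 1 with $m=2$. In the second use of each pair, transmitter 2 forwards a small multiple of the fresh signal and noise that it heard in the first. For small $\tau\ne0$, set

$$
M=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad F=a_{12}\tau M,\qquad \Gamma=I+\tau M,
$$

$$
K^2\operatorname{Cov}G_1=x_1\Gamma^{-1}\Gamma^{-T}-I,\qquad K^2\operatorname{Cov}G_2=(x_2-1)(I+FF^T).
$$

These matrices are positive definite for small $\tau$, since $x_1,x_2>1$. We have $\det\Gamma=1$, and the total noise in $\tilde Y_2$ has covariance $I+FF^T$. So both conferencing terms in (6) equal $\log x_k=2R_k$.

The receivers observe

$$
\begin{aligned}
Y_1&=\Delta S_1+(I+a_{21}F)G_1+\big[a_{21}G_2+a_{21}F\tilde Z_1/K+Z_1\big],\\
Y_2&=\Delta S_2+G_2+\big[a_{12}\Gamma G_1+F\tilde Z_1/K+Z_2\big].
\end{aligned}
$$

With $q_k=\Phi_k/x_k$, the bracketed terms have covariances

$$
Q_1=q_1I+\varepsilon_2x_2\lambda_1^2\tau^2MM^T,\qquad Q_2=q_2I-\varepsilon_1\tau(M+M^T).
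$$

The interference at receiver 2 has kept its power but is no longer white.

Choose $\operatorname{Cov}S_k$ so that $\operatorname{Cov}Y_k=V_kI$ with $V_k=x_k\sqrt{\det Q_k}$. The required matrix is continuous in $\tau$ and equals $p_kI\succ0$ at $\tau=0$. It is therefore a valid covariance for small $\tau$. Then $I(S_kG_k;Y_k)=2R_k$, so (6) holds. Moreover,

$$
\begin{aligned}
V_1&=x_1\sqrt{q_1^2+q_1\varepsilon_2x_2\lambda_1^2\tau^2}=\Phi_1+\tfrac12x_1x_2\varepsilon_2\lambda_1^2\tau^2+O(\tau^4),\\
V_2&=x_2\sqrt{q_2^2-\varepsilon_1^2\tau^2}=\Phi_2-\frac{x_2\varepsilon_1^2}{2q_2}\tau^2+O(\tau^4).
\end{aligned}
$$

By (2), the weighted power is

$$
\Pi-\frac{x_2\lambda_1^3\lambda_2}{2\Delta K^4q_2}\big(\lambda_1-\lambda_2x_1K^2q_2\big)\tau^2+O(\tau^4).
$$

Since $K^2q_2=K^2+\lambda_1^2(x_1-1)$, condition (4) makes this smaller than $\Pi$ for small $\tau\ne0$. Q.E.D.

*Remarks:*

1) Under (3), the pair $(R_1,R_2)$ is a Pareto-optimal point of the capacity region for the individual power constraints (7). Indeed, raising either rate preserves (3) and strictly increases $\Pi$.

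2) Such points exist for an open set of channels. Suppose $\lambda_1^2<P_2/P_1<\lambda_2^{-2}$. At $K^{-2}=0$, (7) is a nonsingular affine system whose solution has $\bar x_1,\bar x_2>1$. If also $1/\bar x_2<\lambda_1/\lambda_2<\bar x_1$, the implicit function theorem gives a solution of (7) satisfying (3) for all large $K$.

3) At the powers used in the proof of Theorem 3, the pair $(R_1,R_2)$ is achievable. By Theorem 1(a), the schemes of [1], [6], [7] cannot achieve it with any choice of auxiliary variables, Gaussian or not. Theorem 1(c) limits how much weighted power any scheme can save.

4) For fixed $a$, the rate threshold in Theorem 2(b) is $(2+a^2)/(2K^2)+O(K^{-4})$. We do not determine the boundary below this threshold, or $\Pi^*$ when (3) fails. Cross gains of the same sign, as in the numerical example of [1], also remain open, because (2) no longer holds.

## IV. Numerical Examples

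We keep the cross-gain magnitude used in [1] and reverse one sign, so $a_{21}=-a_{12}=0.74$. The table evaluates Theorem 2, with rates in bits per real channel use. The power thresholds are rounded up.

| $K$ | $\varphi$ | Theorem 2(a) applies for | $C_{\rm sum}$ at $P=6$ |
|---|---|---|---|
| 2 | 0.338 | $P\ge1.78$ | 2.602 |
| 3 | 0.716 | $P\ge0.28$ | 2.888 |
| 4 | 0.841 | $P\ge0.13$ | 3.043 |
| 8 | 0.960 | $P\ge0.03$ | 3.260 |

*Remarks:*

1) Without conferencing, the sum capacity at $P=6$ is at most $\frac12\log_2(1+P)+\frac12\log_2\big(1+P/(1+a^2P)\big)<2.04$ bits [14]. Conferencing therefore helps strictly in every row.

2) The GVBC sum capacity at $P=6$ is $\log_2(1+(1+a^2)P)=3.363$ bits. At $K=4$, the cut-set bound and the sum-rate bound of [10] do not go below this value, as independent full-power Gaussian inputs show. The scheme of [1] achieves $3.043$ bits there, and Theorem 2 shows that no code recovers any of the remaining $0.32$ bit.
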